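# Monitoring Technologies That Guarantee an Intervention Equilibrium in Continuous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and van der Schaar proved that finite intervention games have an intervention equilibrium. This paper treats continuous intervention games, which have compact metric action spaces, a Polish signal space, and bounded continuous payoffs. Users may randomize, and intervention rules are Borel. We call a monitoring technology stable if its signal distribution is weakly continuous and the smallest error in testing between two disjoint closed sets of one user's actions is continuous in the mixed action profile. Stability implies the existence of an intervention equilibrium. When at least two users have infinite action spaces, it is also necessary for existence to hold for all payoffs. The condition covers perfect monitoring, noise that is continuous in total variation, and random audits that combine the two. For two or more users with nontrivial connected action spaces, a deterministic signal guarantees existence exactly when it is continuous, reveals the actions of some set of users, and ignores the rest.

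## I. Introduction

Users who share a wireless channel usually choose quantities that vary continuously, such as powers, rates, and transmission probabilities. A manager who wants to discourage excessive usage can install a device that observes a signal about these choices and degrades the service in response. Park and van der Schaar [1] modeled this situation as an intervention game. The manager commits to a rule for the device, and the users play a Nash equilibrium of the resulting game. An intervention equilibrium is a rule and a Nash equilibrium that together are best for the manager.

The basic existence theorem [1, Proposition 1] requires all action spaces and the signal space to be finite. A second result [1, Proposition 6] allows continuous actions, but only with perfect monitoring and no randomization. General existence results in neighboring models let the manager condition on privately recommended actions [2], or require all signal distributions to have densities with respect to one measure [3]. The first option is not available in an intervention game. The second excludes exact observation of a continuous action.

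We consider games with compact metric action spaces and bounded continuous payoffs, and ask two questions.

1. Which monitoring technologies guarantee an intervention equilibrium, whatever the payoffs?
2. Do the technologies commonly used for resource sharing have this property?

Our answer to the first question is a condition on hypothesis testing. Suppose that the device must decide which of two disjoint closed sets contains the action of a given user. We call a weakly continuous technology *stable* if the smallest probability of error always depends continuously on the mixed action profile. Proposition 1 shows that stability is sufficient for existence. When at least two users have infinite action spaces, it also shows that every unstable technology admits payoffs for which existence fails. In that case no weaker condition on the technology can give an existence theorem for all payoffs.

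For the second question, perfect monitoring is stable. So are noisy signals combined with random audits, provided that the joint law of the noisy signal and the audited set is continuous in total variation. Exact measurement of total usage is not stable. We give a two-user game with this signal and polynomial payoffs that has no intervention equilibrium. Adding any noise with a density to the measurement restores existence.

Section II sets up the model and gives the main result. Sections III and IV apply it to random and deterministic monitoring, each with an example. Section V discusses earlier work, and Section VI lists open questions.

## II. Continuous Intervention Games and Intervention Equilibrium

We use the model of [1]. The users form the set $\mathcal N=\{1,\dots,N\}$, and the index $0$ refers to the manager and his device. The action spaces $A_0,\dots,A_N$ are nonempty compact metric spaces, and $A=\prod_{i\in\mathcal N}A_i$. We write $\Delta(X)$ for the Borel probability measures on $X$, with the weak topology. A mixed action profile $\alpha\in\Sigma=\prod_{i\in\mathcal N}\Delta(A_i)$ is identified with its product measure on $A$.

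A *monitoring technology* consists of a Polish space $Y$ and a Borel map $\rho:A\to\Delta(Y)$. An *intervention rule* is a Borel map $f:Y\to\Delta(A_0)$. The game is *continuous* if the payoffs $u_i:A_0\times A\times Y\to\mathbb R$, $0\le i\le N$, are bounded and continuous.

For a finite measure $\mu$ on $A$, define
$$
\rho[\mu]=\int\rho(a)\,\mu(da),\qquad Q[f,\mu](da_0,da,dy)=\mu(da)\,\rho(dy|a)\,f(da_0|y).
$$
The ex ante payoffs are $v_i(f,\alpha)=\int u_i\,dQ[f,\alpha]$.

**Definition 1** ([1]). A pair $(f,\alpha)$ is *attainable* if $v_i(f,t,\alpha_{-i})\le v_i(f,\alpha)$ for all $i\in\mathcal N$ and $t\in A_i$. An *intervention equilibrium* is an attainable pair that maximizes $v_0$ among attainable pairs.

Convergence of measures is weak unless stated otherwise. We write $\mu(\phi)=\int\phi\,d\mu$, and $\phi\mu$ for the measure with density $\phi$. A function on $A_i$ is also regarded as a function on $A$. The total variation norm is $\|\cdot\|$, and $P\wedge P'$ is the largest measure below both $P$ and $P'$. For finite measures on a metric space, the *overlap* $\|P\wedge P'\|$ satisfies
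$$
\|P\wedge P'\|=\min_B\{P(B^c)+P'(B)\}=\inf_\tau\{P(1-\tau)+P'(\tau)\},\tag{1}
$$
where $B$ is Borel and $\tau$ is continuous with values in $[0,1]$. The last expression shows that the overlap is upper semicontinuous (u.s.c.) in $(P,P')$.

For a user $i$ and disjoint nonempty closed sets $K,L\subset A_i$, let $\Sigma_{K,L}=\{\alpha\in\Sigma:\alpha_i(K\cup L)=1\}$. On this set define
$$
e_{K,L}(\alpha)=\big\|\rho[1_K\alpha]\wedge\rho[1_L\alpha]\big\|.
$$
By (1), this is the smallest probability of error in deciding from the signal whether $a_i\in K$ or $a_i\in L$.

**Definition 2.** The technology $(Y,\rho)$ is *stable* if $\rho$ is weakly continuous and $e_{K,L}$ is continuous on $\Sigma_{K,L}$ for all such $i,K,L$.

Weak continuity of $\rho$ already makes $e_{K,L}$ u.s.c. Stability adds that the error cannot jump upward in a limit.

**Proposition 1.** *Fix compact metric action spaces $A_1,\dots,A_N$ and a monitoring technology $(Y,\rho)$.*

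*(i) If $(Y,\rho)$ is stable, then every continuous intervention game with this technology has an intervention equilibrium.*

*(ii) If $(Y,\rho)$ is not stable and at least two users have infinite action spaces, then some continuous intervention game with this technology and $A_0=\{0,1\}$ has no intervention equilibrium.*

Every technology is stable when $A$ is finite, so part (i) contains [1, Proposition 1]. Part (ii) is proved in Appendix B.

Three lemmas lead to part (i). The first produces a limit of intervention rules. This limit deters almost every deviation with respect to a reference measure. That is not enough, because uncountably many deviations may have mutually singular signal distributions. The second lemma shows that signals missed by the reference measure identify the deviating action. The third uses this identification to repair the limit rule.

In the first lemma, $Q[f,\mu]$ is defined as above with a compact metric space $X$ in place of $A_0$. When $X=\{0,1\}$, we identify $f$ with the function $y\mapsto f(1|y)$.

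**Lemma 1.** *Let $(Y,\rho)$ be stable. For each $j\in\mathcal N$, let $\theta_j^n\to\theta_j\ne0$ be finite measures on $A_j$, with products $\theta^n$ and $\theta$. Let $f^n:Y\to\Delta(X)$ be Borel. There are a Borel $f:Y\to\Delta(X)$ and a subsequence along which*
$$
Q[f^n,\mu^n]\to Q[f,\mu]
$$
*whenever $0\le\mu^n\le\theta^n$, $\mu^n\to\mu$, and $\mu$ is the restriction of $\theta$ to a Borel set.*

*Proof.* After normalization, we may assume that $\theta^n,\theta\in\Sigma$. By weak continuity of $\rho$, the $(a,y)$-marginals of $Q^n=Q[f^n,\theta^n]$ converge to $\theta(da)\rho(dy|a)$. Since $X$ is compact, $(Q^n)$ is tight. Pass to a subsequence with $Q^n\to R$.

Under $R$, let $\pi$ be the conditional law of $a$ given $(x,y)$, and let $\bar\pi$ be its conditional law given $y$. We show that $\pi=\bar\pi$ almost surely.

Fix $i$ and $w=\prod_{j\ne i}w_j(a_j)$, where each $w_j$ is continuous and strictly positive. Let $\varphi,\varphi'\ge0$ be nonzero continuous functions on $A_i$ with disjoint supports $K,L$. Stability, applied to the normalizations of the product measures $(\varphi+\varphi')w\theta^n$, gives
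$$
\big\|\rho[\varphi w\theta^n]\wedge\rho[\varphi'w\theta^n]\big\|\to\big\|\rho[\varphi w\theta]\wedge\rho[\varphi'w\theta]\big\|.
$$
If the masses tend to zero, this convergence is immediate.

Appending the same kernel $f^n$ to two measures on $Y$ does not change their overlap. The left side is therefore the overlap of the $(x,y)$-marginals of $\varphi wQ^n$ and $\varphi'wQ^n$. Upper semicontinuity of the overlap yields
$$
\mathbb E\min\{\bar\pi(\varphi w),\bar\pi(\varphi'w)\}\le\mathbb E\min\{\pi(\varphi w),\pi(\varphi'w)\}.
$$
Put $D=\pi(\varphi w)-\pi(\varphi'w)$ and $\bar D=\mathbb E[D\,|\,y]$. The inequality says that
$$
\mathbb E|D|\le\mathbb E|\bar D|=\mathbb E[D\operatorname{sgn}\bar D].
$$
Hence $D\bar D\ge0$ almost surely. Apply this with $c\varphi'$ in place of $\varphi'$ for every rational $c>0$. It follows that
$$
\pi(\varphi w)\,\bar\pi(\varphi'w)=\bar\pi(\varphi w)\,\pi(\varphi'w)\quad\text{a.s.}\tag{2}
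$$
Indeed, if the two products differed, some $c$ would give the two differences strictly opposite signs.

Let $m$ and $\bar m$ be the $A_i$-marginals of $w\pi$ and $w\bar\pi$. By separability, (2) holds for all pairs $(\varphi,\varphi')$ outside one null set. Thus $m\otimes\bar m$ and $\bar m\otimes m$ agree on products of disjoint open sets, and hence off the diagonal of $A_i^2$. They also agree on the diagonal, because exchanging coordinates maps one measure to the other and fixes the diagonal pointwise. The two measures are therefore equal. For every continuous $w_i>0$ we obtain
$$
\frac{\pi(w_iw)}{\bar\pi(w_iw)}=\frac{\pi(w)}{\bar\pi(w)}\quad\text{a.s.}
$$
Replacing the factors by $1$, one user at a time, gives $\pi(\prod_jw_j)=\bar\pi(\prod_jw_j)$ almost surely. Countably many such products span a dense subspace of $C(A)$, so $\pi=\bar\pi$.

Thus $x$ and $a$ are conditionally independent given $y$. If $f$ is the conditional law of $x$ given $y$, then $R=Q[f,\theta]$.

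Finally, let $\mu^n\to\mu=1_B\theta$ be as in the statement. The sequence $Q[f^n,\mu^n]$ is tight. Any limit point $R'$ satisfies $R'\le R$ and has $A$-marginal $1_B\theta$. It is therefore carried by $\{a\in B\}$ and has the same mass as $1_BR$. Hence $R'=1_BR=Q[f,\mu]$. ∎

Given $\alpha\in\Sigma$, choose for each $j$ a finite measure $\gamma_j$, carried by $A_j\setminus\operatorname{supp}\alpha_j$, such that $\alpha_j+\gamma_j$ has full support. Set
$$
\eta_j=\alpha_j+\gamma_j,\qquad\eta=\bigotimes_j\eta_j,\qquad\lambda=\rho[\eta].\tag{3}
$$
Then $\alpha_j$ is a restriction of $\eta_j$. Also, every probability on $A_j$ is a limit of probabilities that are absolutely continuous with respect to $\eta_j$.

**Lemma 2.** *Let $(Y,\rho)$ be stable, and fix $\alpha$ and the measures in (3). For each user $i$ there is a Borel map $h_i:Y\to A_i\cup\{*\}$ with the following properties.*

*(a) For every $j\in\mathcal N$ and $t\in A_j$, we have $h_i(y)\in\{a_i,*\}$ almost surely when the users play $(t,\alpha_{-j})$.*

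*(b) For every $t\in A_i$, the restriction of $\rho[\delta_t\otimes\alpha_{-i}]$ to $\{h_i=*\}$ is absolutely continuous with respect to $\lambda$.*

*Proof.* The construction is given in Appendix A. ∎

The symbol $*$ means that the device does not identify the action of user $i$.

**Lemma 3.** *Consider a continuous intervention game with a stable technology. For every sequence of attainable pairs $(f^n,\alpha^n)$, there is an attainable pair $(f^*,\alpha)$ such that $Q[f^n,\alpha^n]\to Q[f^*,\alpha]$ along a subsequence.*

*Proof.* Pass to a subsequence with $\alpha^n\to\alpha$, and use the notation (3).

*Step 1: Almost all deviations.* Apply Lemma 1 with $\theta_j^n=\alpha_j^n+\gamma_j$. We obtain a rule $f$ such that, along a subsequence,
$$
Q[f^n,\alpha^n]\to Q[f,\alpha],\qquad Q[f^n,\theta_i^n\otimes\alpha_{-i}^n]\to Q[f,\eta_i\otimes\alpha_{-i}]\quad(i\in\mathcal N).
$$
Let $V_i=v_i(f,\alpha)$. For continuous $\varphi\ge0$ on $A_i$, attainability gives
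$$
\int\varphi u_i\,dQ[f^n,\theta_i^n\otimes\alpha_{-i}^n]\le v_i(f^n,\alpha^n)\,\theta_i^n(\varphi).
$$
In the limit, $\int\varphi(t)\,[v_i(f,t,\alpha_{-i})-V_i]\,\eta_i(dt)\le0$. Hence the Borel set
$$
Z_i=\{t\in A_i:v_i(f,t,\alpha_{-i})>V_i\}
$$
is $\eta_i$-null.

*Step 2: One remaining deviation.* Fix $t\in Z_i$, so that $\eta_i(\{t\})=0$. Choose probabilities $\nu^n\ll\eta_i$ with $\nu^n\to\delta_t$. Then $v_i(f,\nu^n,\alpha_{-i})\le V_i$.

Apply Lemma 1 to the constant sequence $f$ and the measures $(\eta_i+\nu^n)\otimes\eta_{-i}$. Call the resulting rule $g_t$. The choices $\mu^n=\eta$ and $\mu^n=\nu^n\otimes\alpha_{-i}$ give, respectively,
$$
g_t=f\quad\lambda\text{-a.e.},\qquad v_i(g_t,t,\alpha_{-i})\le V_i.\tag{4}
$$
We will not need $g_t$ to be measurable in $t$.

*Step 3: One rule for all deviations.* The conditional law $q_i(da_{-i}|t,y)$ of $a_{-i}$ given $y$, under the profile $(t,\alpha_{-i})$, has a version that is jointly Borel in $(t,y)$ [4, Proposition 7.27]. Define
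$$
\bar u_i(a_0,t,y)=\int u_i(a_0,t,a_{-i},y)\,q_i(da_{-i}|t,y).
$$
This function is continuous in $a_0$ and Borel in $(t,y)$. Since $A_0$ is compact, it has a Borel minimizer $p_i(t,y)\in A_0$ [5, Theorem 18.19].

Let $D_i=\{y:h_i(y)\in Z_i\}$, with $h_i$ from Lemma 2. Define
$$
f^*(y)=\begin{cases}\delta_{p_i(h_i(y),\,y)},&\text{if $i$ is the least index with }y\in D_i,\\ f(y),&\text{if }y\notin\bigcup_iD_i.\end{cases}
$$
This is a Borel rule.

Fix $j$ and $t\in A_j$, and write $P=\rho[\delta_t\otimes\alpha_{-j}]$. For $i\ne j$, Lemma 2(a) gives $P(D_i)\le\alpha_i(Z_i)=0$.

If $t\notin Z_j$, then also $P(D_j)=0$. Thus $f^*=f$ holds $P$-a.e., and $v_j(f^*,t,\alpha_{-j})\le V_j$. Since $\alpha_j(Z_j)=0$, integration over $t$ also gives $Q[f^*,\alpha]=Q[f,\alpha]$.

If $t\in Z_j$, then, up to $P$-null sets, $h_j=t$ on $D_j$ and $h_j=*$ off $D_j$. On $D_j$, the rule $f^*$ minimizes $\bar u_j(\cdot,t,y)$ for $P$-a.e. $y$. Off $D_j$, Lemma 2(b) and (4) give $f^*=f=g_t$, $P$-a.e. Therefore
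$$
v_j(f^*,t,\alpha_{-j})\le v_j(g_t,t,\alpha_{-j})\le V_j.
$$
Since $V_j=v_j(f^*,\alpha)$, the pair $(f^*,\alpha)$ is attainable. ∎

A constant rule induces a game with compact metric action spaces and continuous payoffs. Such a game has a mixed Nash equilibrium [6], so attainable pairs exist. Apply Lemma 3 to a sequence of attainable pairs along which $v_0$ tends to its supremum. Since $u_0$ is bounded and continuous, the limit pair attains that supremum. This proves Proposition 1(i).

## III. Existence under Random Monitoring

### A. Analytical Results

A device may receive a noisy measurement and, in addition, inspect some users exactly.

**Definition 3.** Let $W$ be a Polish space, and let $\kappa:A\to\Delta(2^{\mathcal N}\times W)$ be continuous in total variation. The associated *audit technology* draws $(I,z)$ from $\kappa(a)$ and reports $y=(I,a_I,z)$, where $a_I=(a_j)_{j\in I}$.

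Its signal space is the disjoint union of the spaces $A_I\times W$. The audited set $I$ may depend on everyone's actions and may be correlated with $z$.

**Proposition 2.** *Every audit technology is stable. Hence every continuous intervention game with an audit technology has an intervention equilibrium.*

*Proof.* Let $k$ be a norm-continuous map from $A$ to the finite measures on a measurable space, and write $k[\mu]=\int k(a)\,\mu(da)$. Partitions of unity approximate $k$ uniformly in norm by finite sums $\sum_l\chi_l(a)k(a^l)$ with continuous $\chi_l$. Consequently, for finite measures on $A$,
$$
\mu^n\to\mu\quad\Longrightarrow\quad\|k[\mu^n]-k[\mu]\|\to0.\tag{5}
$$

An audit technology is weakly continuous, because $a_I$ and $\kappa(a)$ are continuous in $a$. Let $\kappa_I(a)$ be the part of $\kappa(a)$ on $\{I\}\times W$. Fix $i,K,L$. Signals with $i\in I$ contribute no error. When $i\notin I$, the law of $a_I$ is $\alpha_I$ under both hypotheses, since the users randomize independently. Hence
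$$
e_{K,L}(\alpha)=\sum_{I\not\ni i}\int\big\|\kappa_I[\delta_{a_I}\otimes1_K\alpha_{-I}]\wedge\kappa_I[\delta_{a_I}\otimes1_L\alpha_{-I}]\big\|\,\alpha_I(da_I).
$$
The indicators $1_K$ and $1_L$ are continuous on $K\cup L$. By (5), each integrand is jointly continuous on the compact space $A_I\times\Sigma_{K,L}$. Thus $e_{K,L}$ is continuous. ∎

Taking $I=\mathcal N$ gives existence under perfect monitoring with mixed actions. Unlike [1, Proposition 6], this does not require an intervention action that everyone prefers.

Taking $I=\emptyset$ gives all technologies that are continuous in total variation. An example is $y=s(a)+\xi\in\mathbb R^d$, where $s$ is continuous and the noise $\xi$ is independent of $a$ and has a density.

### B. Illustrative Example (Received Power with Fading)

Let $A_j=[0,1]$, and suppose that the device observes the total received power
$$
y=\sum_j\xi_ja_j.
$$
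The channel gains $\xi_j$ are strictly positive, have densities, and are independent of one another and of the actions. The signal distribution is weakly continuous. It is not continuous in total variation at $a=0$, since $y=0$ occurs exactly when $a=0$. Nevertheless, the technology is stable.

Near a profile with $a_j>0$, condition on all gains except $\xi_j$. Translations and positive dilations of a density are continuous in $L^1$. Dominated convergence then shows that $\rho$ is norm-continuous on $A\setminus\{0\}$.

Choose continuous functions $0\le\chi_l\uparrow1_{A\setminus\{0\}}$, each vanishing near $0$. By (5), the functions
$$
\alpha\mapsto\big\|\rho[\chi_l1_K\alpha]\wedge\rho[\chi_l1_L\alpha]\big\|
$$
are continuous on $\Sigma_{K,L}$. They increase to $e_{K,L}$, because at most one hypothesis can produce the signal $0$. Thus $e_{K,L}$ is lower semicontinuous as well as u.s.c. Every continuous game with this signal therefore has an intervention equilibrium.

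## IV. Existence under Deterministic Monitoring

### A. Analytical Results

Suppose now that the device observes a Borel statistic $s:A\to Y$ without noise, so that $\rho(a)=\delta_{s(a)}$.

**Proposition 3.** *Suppose that each $A_j$, $j\in\mathcal N$, is connected and has more than one point. The technology is stable if and only if $s$ is continuous and there is a set $I\subset\mathcal N$ such that*
$$
s(a)=s(b)\iff a_I=b_I.\tag{6}
$$
*If $N\ge2$, these are exactly the statistics for which every continuous intervention game has an intervention equilibrium.*

*Proof.* Weak continuity of $\rho$ is equivalent to continuity of $s$. If $s$ is continuous and (6) holds, then $e_{K,L}=0$ for $i\in I$, and $e_{K,L}(\alpha)=\min\{\alpha_i(K),\alpha_i(L)\}$ for $i\notin I$. This proves sufficiency.

Now assume stability. Let $a\ne b$ satisfy $s(a)=s(b)$. Let $a^n\to a$ and $b^n\to b$, with $a_k^n=b_k^n$ whenever $a_k=b_k$. We claim that $s(a^n)=s(b^n)$ for all large $n$.

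Otherwise, pass to a subsequence on which they differ. Let $\theta_k^n=\delta_{a_k^n}+\delta_{b_k^n}$ if $a_k\ne b_k$, and let $\theta_k^n=\delta_{a_k^n}$ otherwise. Apply Lemma 1 with $f^n=1_{\{s(a^n)\}}$. The choices $\mu^n=\delta_{a^n}$ and $\mu^n=\delta_{b^n}$ give $f(s(a))=1$ and $f(s(b))=0$. This contradiction proves the claim.

Fix $j$ and $c\in A_{-j}$. By the claim, a level set of $s(\cdot,c)$ with at least two points is open. It is also closed, so it equals $A_j$. Thus $s(\cdot,c)$ is either injective or constant.

The set of $c$ for which $s(\cdot,c)$ is constant is closed. By the claim, failure of injectivity persists near $c$, so this set is also open. It is therefore empty or all of $A_{-j}$.

Finally, suppose that $s(a)=s(b)$ for some $a,b$ with $a_j\ne b_j$. By the claim, $s(\cdot,a_{-j})$ is constant near $a_j$. Since $A_j$ has no isolated point, this map is not injective. Hence $s$ does not depend on coordinate $j$ at all. Taking $I$ to be the set of users $j$ for whom no such $a,b$ exist gives (6).

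The last assertion follows from Proposition 1, since each $A_j$ is infinite. ∎

The assumption of two infinite action spaces in Proposition 1(ii) cannot simply be removed. Let $N=1$, $A_1=[0,1]^2$, and $s(b,c)=b$. This technology is unstable by Proposition 3.

With one user, a mixed best response can be replaced by a pure best response without lowering $v_0$. Write $U(\zeta,b,c)$ for the user's payoff when the device plays $\zeta\in\Delta(A_0)$. The action $(b,c)$ is attainable under some rule with $f(b)=\zeta$ exactly when
$$
U(\zeta,b,c)=\max_{c'}U(\zeta,b,c')\quad\text{and}\quad U(\zeta,b,c)\ge\max_{b'}\min_{\zeta'}\max_{c'}U(\zeta',b',c').
$$
For sufficiency, use a Borel minimizer $\zeta'$ at each signal $b'\ne b$. These conditions define a nonempty compact set of triples $(\zeta,b,c)$, on which the manager's payoff is continuous. So every continuous game with this technology has an intervention equilibrium.

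### B. Illustrative Example (Total Usage)

In the games constructed in Appendix B, intervention serves to estimate an action. Existence can also fail when intervention is purely a punishment, as in [1].

Let $A_1=A_2=[0,1]$, $A_0=\{0,1\}$, and $y=a_1+a_2$. Define
$$
\begin{aligned}
u_1&=a_1+16a_1(1-a_1)(1-2a_1)(1-2a_2)-a_0,\\
u_2&=-a_0,\\
u_0&=-a_0-a_1-a_2(1-a_2).
\end{aligned}
$$
Everyone strictly prefers no intervention, and $u_0\le0$.

We first show that the supremum of attainable payoffs is $0$. Fix $\epsilon\in(0,1/4]$. User 1 plays $0$. User 2 plays $1-\epsilon$ with probability $1/2$ and otherwise draws uniformly from $[0,2\epsilon]$. The device intervenes unless $y\in[0,2\epsilon]\cup\{1-\epsilon\}$.

User 2 receives its largest possible payoff. Since $\mathbb Ea_2=1/2$, a deviation by user 1 to $t>0$ gains $t$ before punishment. It is punished with probability at least $1/2$, and with probability $1$ if $t\ge2\epsilon$. The pair is therefore attainable, and it gives $v_0\ge-\epsilon$.

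Suppose that an attainable pair gives $v_0=0$. Then user 1 plays $0$, user 2 plays $(1-m)\delta_0+m\delta_1$ for some $m$, and intervention has probability zero. User 1 receives $0$.

- If $0<m<1$, the signal $1$ is not punished. Deviating to $1$ earns user 1 at least $1-m$.
- If $m=0$, deviating to $1/4$ earns at least $3/4$.
- If $m=1$, deviating to $3/4$ earns at least $5/4$.

Each case contradicts attainability, so no intervention equilibrium exists. A small randomization by user 2 helps the device detect user 1, and this help disappears in the limit. By Proposition 2, the same payoffs admit an intervention equilibrium once independent noise with a density is added to $y$.

## V. Comparison with Existing Approaches

The closest general existence result is that of Kadan, Reny, and Swinkels [2]. They give sufficient conditions for optimal mechanisms with one or several agents. We follow them in taking limits of outcome distributions and in ruling out a loss of information in the limit. Their model is broader in allowing private types, but their mechanisms recommend actions and condition rewards on the recommendations. In an intervention game, the users randomize independently and the device sees only the signal.

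This difference affects existence. In Section IV-B, a mediator could privately recommend $0$ or $1$ to user 2 with equal probabilities and punish every signal that differs from the recommendation. That mechanism attains the payoff $0$, which no intervention rule attains. Thus existence of an optimal mediated mechanism does not imply existence of an intervention equilibrium. We also know of no earlier converse of the kind in Proposition 1(ii).

A second approach assumes a common dominating measure, following Milgrom and Weber [7] and Balder [8]. Greinecker, Meier, and Podczeck [3] use densities that are continuous in actions to obtain sequential equilibria in infinite extensive form games. They note that this excludes observable continuous actions. The case $I=\emptyset$ of Proposition 2 can be obtained by standard compactness arguments of this kind, and we do not regard it as new. Proposition 1(i) needs no dominating measure. That informational discontinuities can destroy existence is also well known, for example from signaling games [9]. Proposition 1 determines exactly which discontinuities do so in intervention games with at least two infinite user action spaces.

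Lemma 1 is related to continuity results for nonlinear filters with observation channels that are continuous in total variation [10], [11]. It is also related to the preservation of conditional independence in the topology of information [12]. Here the product form of mixed action profiles reduces the requirement to binary tests about one user.

The minimax argument for separating convex families of measures goes back to Le Cam and Kraft [13]. The recovery of a parameter from mutually singular distributions was studied by Graf and Mägerl [14] and by Mauldin, Preiss, and von Weizsäcker [15]. Lemma 2 adapts these ideas to the singular parts of overlapping distributions, while also controlling deviations by other users. Lemma 4 in Appendix B adapts the classical idea of constructing a zero-sum game with prescribed optimal strategies [16].

## VI. Conclusion and Future Research

Stability guarantees an intervention equilibrium in every continuous intervention game. When at least two users have infinite action spaces, it is the exact condition on the monitoring technology for this guarantee.

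Two questions remain. When exactly one user has an infinite action space, stability is sufficient but need not be necessary, and we have not found the exact condition. Also, Proposition 1(ii) produces some payoffs for which existence fails. It does not say how common such payoffs are for a given unstable technology.

## Appendix A: Proof of Lemma 2

Fix $i$. Let $K,L\subset A_i$ be disjoint closures of nonempty open sets, and put $\lambda_L=\rho[1_L\eta]$. The measure $1_L\eta_i$ has support $L$.

Let $\mathcal M$ be the compact convex set of measures on $K$ with mass at most $1$. For $\nu\in\mathcal M$, put $P_\nu=\rho[\nu\otimes\alpha_{-i}]$. Let $P_\nu^s$ be its singular part with respect to $\lambda_L$, and let $\sigma(\nu)=\|P_\nu^s\|$. The Lebesgue decomposition is additive, so $\sigma$ is affine.

*Step 1: The function $\sigma$ is u.s.c.* Let $\nu^n\to\nu$, and pass to a subsequence along which $\sigma(\nu^n)$ tends to its upper limit. Choose one $\lambda_L$-null Borel set $B$ that carries every $P_{\nu^n}^s$. Then $\sigma(\nu^n)=P_{\nu^n}(B)$.

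Apply Lemma 1 with $f^n=1_B$ and $\theta^n=(\nu^n+1_L\eta_i)\otimes\eta_{-i}$. It gives a function $f:Y\to[0,1]$. Taking $\mu^n=1_L\eta$ shows that $\lambda_L(f)=0$. Taking $\mu^n=\nu^n\otimes\alpha_{-i}$ then gives
$$
\lim_n\sigma(\nu^n)=P_\nu(f)=P_\nu^s(f)\le\sigma(\nu).
$$

*Step 2: If $\beta\in\Sigma$ and $\beta_i(L)=1$, then $P_\nu^s\perp\rho[\beta]$.* Choose probabilities $\beta_j^n\to\beta_j$ with $\beta_i^n\ll1_L\eta_i$ and $\beta_j^n\ll\eta_j$ for $j\ne i$. Write $P_\nu^s=1_BP_\nu$ with $\lambda_L(B)=0$. Apply Lemma 1 with $f^n=1_B$ and
$$
\theta^n=(\nu+\beta_i^n)\otimes\bigotimes_{j\ne i}(\alpha_j+\beta_j^n),
$$
and let $f$ and $\theta$ be the limits.

Since $1_L\theta^n\ll1_L\eta$, we have $\rho[1_L\theta^n](B)=0$. Taking $\mu^n=1_L\theta^n$ gives $\rho[1_L\theta](f)=0$. As $\beta\le1_L\theta$, it follows that $f=0$ holds $\rho[\beta]$-a.e.

On the other hand, $P_\nu^s\le1_B\rho[\theta^n]\to f\rho[\theta]$. Thus $P_\nu^s\le f\rho[\theta]$, and $P_\nu^s$ is carried by $\{f>0\}$. This proves the singularity.

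*Step 3: A common separating set.* For $\beta\in\Sigma$ with $\beta_i(L)=1$, define
$$
R_\beta=\lambda_L+\rho[\beta_i\otimes\alpha_{-i}]+\sum_{j\ne i}\rho\big[1_L\alpha_i\otimes\beta_j\otimes\alpha_{-\{i,j\}}\big].
$$
This measure is affine and weakly continuous in the tuple $(\beta_1,\dots,\beta_N)$. By Step 2, $P_\nu^s\perp R_\beta$. For continuous $\tau:Y\to[0,1]$, set
$$
\Phi(\nu,\beta;\tau)=\sigma(\nu)-P_\nu(\tau)+R_\beta(\tau).
$$
For fixed $(\nu,\beta)$, approximate in $L^1(P_\nu+R_\beta)$ the indicator of an $R_\beta$-null set carrying $P_\nu^s$. This shows that $\inf_\tau\Phi\le0$.

Sion's minimax theorem [17] allows the supremum and infimum to be exchanged for a function that is concave and u.s.c. on a compact convex set in one variable, and convex and continuous on a convex set in the other. By Step 1, it applies to $\Phi$, with the supremum norm on the functions $\tau$. Hence there are continuous $\tau_k:Y\to[0,1]$ with $\Phi(\nu,\beta;\tau_k)\le2^{-k}$ for all $(\nu,\beta)$.

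Taking $\nu=0$, and separately dropping the nonnegative last term of $\Phi$, gives
$$
R_\beta(\tau_k)\le2^{-k},\qquad P_\nu(\tau_k)\ge\sigma(\nu)-2^{-k}.
$$
Let $E=\{y:\sum_k\tau_k(y)=\infty\}$. The first inequality gives $R_\beta(E)=0$ for all $\beta$. Since $\tau_k\to0$ off $E$, the second gives $P_\nu(E)\ge\sigma(\nu)$. As $\lambda_L(E)=0$, the set $E$ carries every $P_\nu^s$.

Taking point masses for $\nu$ and the $\beta_j$, we obtain two properties.

- **(E1)** Under every profile $(t,\alpha_{-j})$, the event $\{a_i\in L,\ y\in E\}$ has probability zero.
- **(E2)** For every $t\in K$, the restriction of $\rho[\delta_t\otimes\alpha_{-i}]$ to $E^c$ is absolutely continuous with respect to $\lambda$.

*Step 4: Identification.* Let $(U_m)$ be a countable base of nonempty open subsets of $A_i$. Call $(l,m)$ admissible if $\overline U_l\cap\overline U_m=\emptyset$. For such a pair, let $E_{lm}$ be the set from Step 3 with $K=\overline U_l$ and $L=\overline U_m$. Define
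$$
H(y)=A_i\setminus\bigcup\{U_m:y\in E_{lm}\text{ for some admissible }(l,m)\}.
$$
Let $h_i(y)$ be the element of $H(y)$ when this set is a singleton, and let $h_i(y)=*$ otherwise.

For closed $F\subset A_i$, the event $H(y)\cap F=\emptyset$ is Borel. Indeed, by compactness it says that finitely many of the removed sets cover $F$. Moreover, $H(y)$ is a singleton exactly when it is nonempty and there is no admissible pair for which it meets both closures. These observations show that $h_i$ is Borel.

By (E1), $a_i\in H(y)$ almost surely under every profile $(t,\alpha_{-j})$. This proves (a).

For (b), fix $t\in A_i$. If $y\in E_{lm}$ for all admissible pairs with $t\in U_l$, then $H(y)\subset\{t\}$. Also, $t\in H(y)$ almost surely under $(t,\alpha_{-i})$. Up to a null set, $\{h_i=*\}$ is therefore covered by the countably many sets $E_{lm}^c$ with $t\in U_l$. Property (E2) gives (b). ∎

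## Appendix B: Proof of Proposition 1(ii)

Assume that $A_1$ and $A_2$ are infinite. The following lemma lets us prescribe the users' Nash equilibria.

**Lemma 4.** *Let $C_j\subset\Delta(A_j)$, $j\in\mathcal N$, be nonempty, compact, and convex. For $j=1,2$, suppose that $A_j$ contains infinitely many disjoint nonempty open sets that are null for every member of $C_j$. Then there are continuous user payoffs on $A$ whose set of mixed Nash equilibria is $\prod_jC_j$.*

*Proof.* For each $j$, choose a sequence $(\phi_{jk})_{k\ge1}$ dense in
$$
\{\phi\in C(A_j):\|\phi\|_\infty\le1,\ \beta_j(\phi)<0\text{ for all }\beta_j\in C_j\}.
$$
By separation of a point from a compact convex set, $\beta_j\in C_j$ if and only if $\beta_j(\phi_{jk})\le0$ for all $k$.

For $j\ge2$ and $k\ge1$, choose continuous functions $b_{jk}:A_1\to[0,1]$ with maximum $1$, each vanishing outside a different one of the given open sets. Choose $b_{1k}:A_2\to[0,1]$ in the same way. Define
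$$
G(a)=\sum_{j\ge2}\sum_k2^{-k}b_{jk}(a_1)\phi_{jk}(a_j)-\sum_k2^{-k}b_{1k}(a_2)\phi_{1k}(a_1).
$$
User 1 receives $G$, and every other user receives $-G$.

For $\hat\beta\in\prod_jC_j$ and every $\beta\in\Sigma$,
$$
G(\beta_1,\hat\beta_{-1})\le0\le G(\hat\beta_1,\beta_{-1}).\tag{7}
$$
Thus $G(\hat\beta)=0$, and $\hat\beta$ is an equilibrium.

Conversely, let $\beta$ be an equilibrium. For fixed $a_1$, the function $G$ is additively separable in $a_2,\dots,a_N$. Hence $\beta_{-1}$ minimizes $G(\beta_1,\cdot)$ jointly, and
$$
G(\hat\beta_1,\beta_{-1})\le G(\beta)\le G(\beta_1,\hat\beta_{-1}).
$$
By (7), all three terms vanish. Since every $\hat\beta_j(\phi_{jk})$ is strictly negative, we obtain $\beta_1(b_{jk})=0$ for $j\ge2$, and $\beta_2(b_{1k})=0$.

A deviation by user 1 to a maximizer of $b_{jk}$ now earns $2^{-k}\beta_j(\phi_{jk})$. A deviation by user 2 to a maximizer of $b_{1k}$ earns $2^{-k}\beta_1(\phi_{1k})$. These amounts must be nonpositive, so $\beta\in\prod_jC_j$. ∎

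We now consider the two ways in which stability can fail.

**Case 1: $\rho$ is not weakly continuous.** There are a bounded continuous function $\phi$ on $Y$ and a point $a^*$ such that $F(a)=\int\phi\,d\rho(a)$ satisfies
$$
\ell:=\limsup_{a\to a^*}F(a)>F(a^*).
$$
Let $d$ be a metric on $A$. For $r>0$, the function $r\mapsto\sup_{d(a,a^*)\le r}F(a)-\ell$ is nonnegative and nondecreasing, and it tends to $0$ as $r\downarrow0$. Let $\omega(r)$ be its average over $[r,2r]$, and put $\omega(0)=0$. Then $\omega$ is a continuous majorant.

Give the users zero payoffs, and put
$$
u_0=\phi(y)-\omega(d(a,a^*))-d(a,a^*).
$$
Every pair is attainable. Each pure profile, and hence each mixed profile, gives the manager strictly less than $\ell$. The supremum is $\ell$, so there is no intervention equilibrium.

**Case 2: $\rho$ is weakly continuous, and some $e=e_{K,L}$ with $K,L\subset A_i$ is discontinuous.** Since $e$ is u.s.c., there are $\hat\alpha^n\to\hat\alpha$ in $\Sigma_{K,L}$ and $\delta>0$ with $e(\hat\alpha^n)\le e(\hat\alpha)-\delta$. By (1),
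$$
|e(\beta)-e(\beta')|\le\sum_j\|\beta_j-\beta_j'\|.\tag{8}
$$

*Step 1: Reserving actions.* Fix an integer $m>\max\{1,8/\delta\}$. An infinite metric space contains infinitely many disjoint nonempty open sets. For $j=1,2$, split such a family in $A_j$ into $m$ infinite subfamilies. After passing to a subsequence, the union $O_j$ of one subfamily satisfies $\hat\alpha_j^n(O_j)\le1/m$ for all $n$.

Condition $\hat\alpha_j^n$ on $A_j\setminus O_j$ for $j=1,2$. Each measure changes by at most $2/m$ in norm. Pass to a subsequence along which the new profiles converge to some $\alpha$. By lower semicontinuity of the norm, $\|\alpha_j-\hat\alpha_j\|\le2/m$ for $j=1,2$.

The new profiles and their limit belong to the closed product set
$$
\Sigma'=\{\beta\in\Sigma_{K,L}:\beta_1(O_1)=\beta_2(O_2)=0\}.
$$
By (8), a gap of at least $\delta-8/m$ remains. Thus
$$
\ell:=\liminf_{\beta\to\alpha,\ \beta\in\Sigma'}e(\beta)<e(\alpha).
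$$

*Step 2: A continuous penalty.* Choose $\alpha^n\to\alpha$ in $\Sigma'$ with $e(\alpha^n)\to\ell$. We may assume that $\|\alpha_j^n-\alpha_j\|$ converges for each $j$. Let $J$ be the set of users for whom the limit is positive. By (8), $J$ is nonempty, and we may set $\alpha_j^n=\alpha_j$ for $j\notin J$.

Write $\alpha_j^\infty=\alpha_j$. For $\mathbf n\in(\mathbb N\cup\{\infty\})^J$, let $\alpha^{\mathbf n}\in\Sigma'$ have components $\alpha_j^{n_j}$ for $j\in J$ and $\alpha_j$ otherwise. By the definition of $\ell$,
$$
\epsilon_n:=\frac1n+\sup\big\{(\ell-e(\alpha^{\mathbf n}))^+:\min_jn_j\ge n\big\}\longrightarrow0.
$$

For $j\in J$, the norms of the functionals $(\alpha_j^n-\alpha_j)/\epsilon_n$ on $C(A_j)$ tend to infinity. By the uniform boundedness principle, along any infinite set of indices they are unbounded at some continuous function. Apply this successively to the users in $J$, changing signs, subtracting constants, and passing to subsequences. We obtain functions $\psi_j\in C(A_j)$ and one infinite set $M\subset\mathbb N$ such that
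$$
\alpha_j(\psi_j)=0,\qquad\alpha_j^n(\psi_j)\ge\epsilon_n\quad(j\in J,\ n\in M).
$$

Define $\Lambda(\beta)=e(\beta)+\sum_{j\in J}\beta_j(\psi_j)$ and $\overline M=M\cup\{\infty\}$. Then
$$
\Lambda(\alpha^{\mathbf n})>\ell\quad\text{for every }\mathbf n\in\overline M^{\,J}.\tag{9}
$$
Indeed, if $n=\min_jn_j$ is finite, then $e(\alpha^{\mathbf n})\ge\ell-\epsilon_n+1/n$, and the penalty is at least $\epsilon_n$. If every $n_j$ is infinite, the value is $e(\alpha)>\ell$. On the other hand, continuity of the $\psi_j$ gives $\Lambda(\alpha^n)\to\ell$.

*Step 3: The game.* Let $C_j$ consist of all countable convex combinations of the measures $\alpha_j^n$, $n\in\overline M$. Regard $\overline M$ as the one-point compactification of $M$. Then $C_j$ is a continuous affine image of $\Delta(\overline M)$, so it is compact and convex. For $j=1,2$, its members give $O_j$ measure zero.

Give the users the payoffs from Lemma 4. These do not depend on $a_0$ or $y$, so $(f,\beta)$ is attainable exactly when $\beta\in\prod_jC_j$.

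Choose a continuous $\chi:A_i\to[0,1]$ equal to $1$ on $K$ and $0$ on $L$. With $A_0=\{0,1\}$, set
$$
u_0=-|a_0-\chi(a_i)|-\sum_{j\in J}\psi_j(a_j).
$$
By (1), $\max_fv_0(f,\beta)=-\Lambda(\beta)$ for every $\beta\in\Sigma_{K,L}$.

As a measure on $A$, each $\beta\in\prod_jC_j$ is a countable convex combination of the profiles $\alpha^{\mathbf n}$, $\mathbf n\in\overline M^{\,J}$. By (9), every attainable pair gives $v_0<-\ell$. The profiles $\alpha^n$, $n\in M$, together with their optimal rules, give payoffs tending to $-\ell$. The supremum is not attained, so the game has no intervention equilibrium. ∎
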